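\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\dist}{d_{TV}(\law(Y),\law(Y^\perp))}

\title{A magic factor for sums of associated or negatively associated integer-valued random variables}
\author{Claude}
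\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract} Let $Y$ be a sum of associated or negatively associated integer-valued random variables $X_i$ with finite variances, and let $Y^\perp$ be the sum of independent variables with the same marginals. We prove that the total variation distance between $Y$ and $Y^\perp$ is at most $\min\{1,100/U\}\,|\Var(Y)-\Var(Y^\perp)|$, where $U$ is the sum over $i$ of the overlaps between the laws of $X_i$ and $X_i+1$. This extends the two-moment bounds of Poisson approximation, with their magic factor, to arbitrary marginals of finite variance. There is no logarithmic loss and no additive error term, and the order $1/U$ cannot be improved in general. The bound follows from an inequality valid under arbitrary dependence, which also covers approximately monotone couplings. For negatively associated summands with a fixed non-degenerate marginal of finite variance, we deduce that the distance tends to zero if and only if the ratio of the two variances tends to one. We give applications to random sampling and to models with common risk factors.

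\vspace{12pt}

\section{Introduction}

Under monotone dependence, the error in a Poisson approximation can often be read off from a mean and a variance. If $W$ is a sum of negatively related indicators and $\ep W=\lambda$, then Corollary 2.C.2 of Barbour, Holst and Janson \cite{bhj} states that
\begin{equation}\label{eq:bhj}
d_{TV}(\law(W),\Po(\lambda))\leq\frac{1-e^{-\lambda}}{\lambda}\,\bigl(\lambda-\Var(W)\bigr)\,,
\end{equation}
where $d_{TV}(P,Q)=\sup_{A\subseteq\ZZ}|P(A)-Q(A)|$. The first factor on the right is the `magic factor' of the Stein--Chen method. Because of it, only the \emph{relative} discrepancy in variance needs to be small.

Daly and Johnson \cite{dj} weaken the monotonicity behind \eqref{eq:bhj}, and so reach summands other than indicators. Let $Y=X_1+\cdots+X_n$ be a sum of negatively associated, non-negative integer-valued variables, with mean $\mu$ and variance $\sigma^2$. Their Corollary 4.2 can be written as
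\begin{equation}\label{eq:dj}
d_{TV}(\law(Y),\Po(\mu))\leq(1-e^{-\mu})\left\{1-\frac{\sigma^2}{\mu}+2(1-p)\left(\frac{\sigma^2}{\mu}+\mu\right)\right\}\,,
\end{equation}
where $p=\mu^{-1}\sum_i\pr(X_i=1)$ measures how nearly the summands are indicators. For large $\mu$, this bound is useful only if $p$ is very close to 1.

We ask whether a two-moment bound with a magic factor needs the summands to resemble indicators at all. The Poisson law is then no longer the right target. We replace it by the law of $Y^\perp=X_1^\perp+\cdots+X_n^\perp$, where the $X_i^\perp$ are independent and $\law(X_i^\perp)=\law(X_i)$. For an integer-valued random variable $Z$, let
$$
u(Z)=1-d_{TV}(\law(Z),\law(Z+1))=\sum_{k\in\ZZ}\min\{\pr(Z=k),\pr(Z=k+1)\}\,,
$$
and put
$$
U=\sum_{i=1}^nu(X_i)\,,\qquad D=\Bigl|\Var(Y)-\sum_{i=1}^n\Var(X_i)\Bigr|\,.
$$
We show that any associated or negatively associated integer-valued variables with finite variances satisfy
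\begin{equation}\label{eq:intro}
\dist\leq\min\left\{1,\frac{100}{U}\right\}D\,.
\end{equation}
For indicators with means at most $1/2$ we have $U=\ep Y$, so the factor has the same order as that in \eqref{eq:bhj}. For a fixed common marginal with $u(X_1)>0$, it has order $1/n$. By the triangle inequality, \eqref{eq:intro} transfers to $Y$ any total variation approximation known for independent sums.

Comparisons of $Y$ with $Y^\perp$ through covariances go back to Newman's inequality for characteristic functions \cite{newman}. Boutsikas and Koutras \cite{bk} obtained such a comparison for the distribution functions of integer-valued sums. The bound $\dist\leq D$ follows from work of Boutsikas and Vaggelatou; see \cite{bv02} and \cite[Eq.~(3)]{bv10}. The new part of \eqref{eq:intro} is therefore the factor $100/U$. In \cite{bv10}, the absence of a magic factor is identified as the main weakness of this family of bounds, and one is supplied for compound Poisson approximation of independent or $k$-dependent summands.

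Stein's method has been applied under related dependence assumptions with specific targets. Soon \cite{soon} treats binomial approximation for indicators. Daly treats compound Poisson \cite{d13} and Gaussian \cite{d25} approximation for associated or negatively associated integer-valued variables. These bounds do not in general vanish at independence, and compound Poisson Stein factors can be exponentially large unless the jump distribution is restricted \cite{bcl,bx}. We know of no earlier bound of the form \eqref{eq:intro} for general marginals.

The paper is organized as follows. Section \ref{sec:main} states and proves the main result, Theorem \ref{thm:main}, which contains \eqref{eq:intro} and versions of it for arbitrary dependence and for approximately monotone couplings. Examples there show that the order $1/U$ is attained, and that $U$ cannot be replaced by $\Var(Y^\perp)$. Section \ref{sec:app} gives two applications. In Section \ref{sec:iid} we allow smoothness to come from blocks of summands, and obtain a bound in terms of the variance ratio for every non-degenerate common marginal of finite variance. Two binomial estimates are proved in Appendix \ref{sec:appendix}.

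\section{Comparison with the independent sum}\label{sec:main}

Throughout, $X=(X_1,\ldots,X_n)$ has integer-valued coordinates with finite means, and $X_{-i}$ denotes $X$ with its $i$th coordinate deleted. We write $p_i(k)=\pr(X_i=k)$ and $u_i=u(X_i)$. The supremum norm is $\|\cdot\|$, the forward difference is $\Delta$, and $\Delta_j$ is the forward difference in the $j$th coordinate. The case $n=1$ is trivial, so in this section we take $n\geq2$.

\begin{definition}
The variables $X_1,\ldots,X_n$ are \emph{associated} \cite{epw} if $\Cov(f(X),g(X))\geq0$ for all non-decreasing $f$ and $g$ for which the covariance exists. They are \emph{negatively associated} \cite{jp} if this covariance is at most zero whenever, in addition, $f$ and $g$ depend on disjoint sets of coordinates.
\end{definition}

Both properties are preserved by taking unions of independent families, and by applying non-decreasing functions to disjoint sets of coordinates. For association the sets need not be disjoint \cite{epw,jp}.

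\subsection{A total variation bound}

We measure dependence by $\delta=\delta_1+\cdots+\delta_n$, where
$$
\delta_i=\sum_{k\in\ZZ}\ \sup_g\bigl|\Cov\bigl(\II(X_i>k),g(X_{-i})\bigr)\bigr|\,,
$$
and the supremum is over bounded $g$ with $\|\Delta_jg\|\leq1$ for all $j\neq i$. For bounded $f:\ZZ^n\to\mathbb{R}$, let $E_if$ be the function obtained by averaging the $i$th argument of $f$ with respect to $p_i$, and let $[f]_i=\max_{j\neq i}\|\Delta_i\Delta_jf\|$.

\begin{lemma}\label{lem:cov}
If $\delta<\infty$ and $f$ is bounded, then
\begin{align}
|\ep f(X)-\ep (E_if)(X)|&\leq\delta_i[f]_i\,,\label{eq:cov1}\\
|\ep f(X)-\ep f(X^\perp)|&\leq\tfrac12\delta\max_i[f]_i\,.\label{eq:cov2}
\end{align}
\end{lemma}

\begin{proof}
Let $X_i'$ be a copy of $X_i$ independent of $X$. Writing the $i$th argument first,
$$
f(X_i,X_{-i})-f(X_i',X_{-i})=\sum_k\{\II(X_i>k)-\II(X_i'>k)\}\,\Delta_if(k,X_{-i})\,.
$$
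The absolute values of the terms sum to at most $2\|f\||X_i-X_i'|$, so we may take expectations term by term. The $k$th term has mean $\Cov(\II(X_i>k),\Delta_if(k,X_{-i}))$, and \eqref{eq:cov1} follows.

Next put $f_i=\frac12(E_1\cdots E_{i-1}f+E_{i+1}\cdots E_nf)$. By telescoping, $\sum_i(f_i-E_if_i)=f-\ep f(X^\perp)$. For each $j\neq i$, one of the two terms in $f_i$ does not depend on $x_j$, so $[f_i]_i\leq\frac12[f]_i$. Applying \eqref{eq:cov1} to each $f_i$ gives \eqref{eq:cov2}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_n$ be integer-valued with finite means. Put $\kappa=\min\{1,100/U\}$, with $\kappa=1$ if $U=0$.
\begin{enumerate}
\item[(i)] Whatever the dependence between the $X_i$,
$$
\dist\leq\kappa\,\delta\,.
$$
\item[(ii)] If the $X_i$ have finite variances and are associated or negatively associated, then
$$
\dist\leq\kappa\,D\,.
$$
\item[(iii)] Suppose that the $X_i$ have finite variances. Whenever $\pr(X_i>k)>0$, let $X^{i,k}$ be coupled with $X$ and have law $\law(X\,|\,X_i>k)$. Define
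$$
\eta_\pm=\sum_{i,k}\pr(X_i>k)\sum_{j\neq i}\ep\bigl(X_j^{i,k}-X_j\bigr)_\pm\,,
$$
where $x_\pm=\max\{\pm x,0\}$. Then
$$
\dist\leq\kappa\,\bigl(D+2\min\{\eta_+,\eta_-\}\bigr)\,.
$$
\end{enumerate}
\end{theorem}

Part (i) is proved in Sections \ref{sec:marks} and \ref{sec:proof}. We first deduce the other two parts from it.

\begin{proof}[Proof of (ii) and (iii)]
The expansion used in Lemma \ref{lem:cov}, now dominated by $|X_i-X_i'||Y-X_i|$, gives the absolutely convergent series
\begin{equation}\label{eq:hoeff}
\sum_{i,k}\Cov\bigl(\II(X_i>k),Y-X_i\bigr)=\sum_i\Cov(X_i,Y-X_i)=\Var(Y)-\Var(Y^\perp)\,.
\end{equation}

For (ii) we use Newman's device \cite{newman}. If $\|\Delta_jg\|\leq1$ for all $j\neq i$, then both $Y-X_i+g(X_{-i})$ and $Y-X_i-g(X_{-i})$ are non-decreasing functions of $X_{-i}$. Under either dependence assumption it follows that
$$
\bigl|\Cov(\II(X_i>k),g(X_{-i}))\bigr|\leq\bigl|\Cov(\II(X_i>k),Y-X_i)\bigr|\,.
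$$
All the terms on the left of \eqref{eq:hoeff} have the same sign, so $\delta\leq D$.

For (iii), the identity
$$
\Cov\bigl(\II(X_i>k),g(X_{-i})\bigr)=\pr(X_i>k)\,\ep\bigl[g(X^{i,k}_{-i})-g(X_{-i})\bigr]
$$
shows that $\delta\leq\eta_++\eta_-$. We may assume that one of $\eta_\pm$ is finite. Taking $g$ to be the sum of its arguments and using \eqref{eq:hoeff}, we see that both are finite and that $|\eta_+-\eta_-|=D$. Hence $\eta_++\eta_-=D+2\min\{\eta_+,\eta_-\}$.
\end{proof}

\begin{remark}
Part (iii) is a relaxation in the spirit of \cite{dj}: the extra term counts only the movement of the couplings in the wrong direction. It vanishes for monotone couplings, which exist for negatively or positively related indicators. Note also that if each $X_i$ is unimodal, then $U=\sum_i(1-\max_kp_i(k))$.
\end{remark}

The constant 100 has not been optimized. The next two examples concern the order of the bound.

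\begin{example}\label{eg:bits}
Let $1\leq k\leq n/2$. Take Bernoulli variables $B_1,\ldots,B_n$ with mean $1/2$, independent except that either $B_{2j}=B_{2j-1}$ for all $j\leq k$, or $B_{2j}=1-B_{2j-1}$ for all $j\leq k$. They are associated in the first case and negatively associated in the second. With $X_i=B_i$ we have $U=n/2$ and $D=k/2$.

Choose $\theta\in(0,\pi)$ with $\cos^2(\theta/2)=1-1/n$. Then
$$
\ep\cos\bigl(\theta(Y^\perp-n/2)\bigr)=(1-1/n)^{n/2}\geq\tfrac12\,.
$$
Replacing $Y^\perp$ by $Y$ multiplies this expectation by $\rho^k$, where $\rho=(n-2)/(n-1)$ in the first case and $\rho=n/(n-1)$ in the second. In both cases $|1-\rho^k|\geq1-e^{-k/n}\geq3k/(4n)$. Therefore
$$
\dist\geq\frac{3k}{16n}=\frac{3}{16}\cdot\frac{D}{U}\,,
$$
and Theorem \ref{thm:main}(ii) is sharp up to an absolute constant for all such $n$ and $k$.
\end{example}

\begin{example}\label{eg:unif}
Let $n$ be even, take the $B_i$ as above with $k=n/2$, and put $X_i=2Z_i+B_i$. Here the $Z_i$ are uniform on $\{0,\ldots,m-1\}$, independent of each other and of the $B_i$. The $X_i$ are again associated or negatively associated, and each is uniform on $\{0,\ldots,2m-1\}$.

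The parity of $Y$ is deterministic and that of $Y^\perp$ is uniform, so $\dist\geq1/2$. On the other hand, $D=n/4$ and $D/\Var(Y^\perp)=3/(4m^2-1)$. Letting $m\to\infty$ shows that $U$ cannot be replaced by $\Var(Y^\perp)$ in the theorem, whatever the absolute constant. In contrast, $D/U$ stays between $1/4$ and $1/2$.
\end{example}

\subsection{Marked configurations}\label{sec:marks}

The proof of Theorem \ref{thm:main}(i) starts from the Bernoulli part decomposition of Mineka \cite{mineka} and McDonald \cite{mcd}, which finds a fair coin inside $X_i$ with probability $u_i$. Where many coins are present, we apply Stein's method to the coins alone. Configurations with few coins need a separate argument, because discarding them would leave an error that does not vanish with $\delta$.

Put $q_i(k)=\frac12\min\{p_i(k),p_i(k+1)\}$, so that $q_i(k)+q_i(k-1)\leq p_i(k)$. Let $L_i(k)$, for $1\leq i\leq n$ and $k\in\ZZ$, be random marks in $\{-1,0,1\}$, independent of each other and of $(X,X^\perp)$, with
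$$
\pr(L_i(k)=1)=\frac{q_i(k)}{p_i(k)}\,,\qquad\pr(L_i(k)=-1)=\frac{q_i(k-1)}{p_i(k)}\,.
$$
If $p_i(k)=0$, set $L_i(k)=0$. The law $\pi_i$ of $(X_i,L_i(X_i))$ satisfies
\begin{equation}\label{eq:balance}
\pi_i(k,1)=\pi_i(k+1,-1)=q_i(k)\,,\qquad\pr(L_i(X_i)\neq0)=u_i\,.
\end{equation}

A \emph{configuration} is any $\omega=((x_i,\ell_i))_{i\leq n}$ in $\Omega=(\ZZ\times\{-1,0,1\})^n$. We write $y=\sum_ix_i$, and $N$ for the number of non-zero marks $\ell_i$. A \emph{$j$-step} replaces $(x_j,\ell_j)$ by $(x_j+1,\ell_j')$, where the new mark $\ell_j'$ is arbitrary. For bounded $f:\Omega\to\mathbb{R}$, let
$$
\langle f\rangle_i=\sup\bigl|f(\omega^{ij})-f(\omega^i)-f(\omega^j)+f(\omega)\bigr|\,.
$$
Here $\omega^i$ and $\omega^j$ result from an $i$-step and a $j$-step, and $\omega^{ij}$ from making both of these steps. The supremum is over $\omega$, $j\neq i$ and the new marks. Let $\cE_i$ denote averaging of $(x_i,\ell_i)$ with respect to $\pi_i$, and define
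$$
\bar f(x)=\ep f\bigl((x_i,L_i(x_i))_{i\leq n}\bigr)\,,\qquad\Lambda(f)=\ep\bar f(X)-\ep\bar f(X^\perp)\,.
$$
Conditioning on the marks shows that $[\bar f]_i\leq\langle f\rangle_i$. We also have $\overline{\cE_if}=E_i\bar f$. Assume from now on that $\delta<\infty$. Lemma \ref{lem:cov} then gives, for bounded functions on $\Omega$,
\begin{align}
\Bigl|\Lambda\Bigl(\sum_iv_i\Bigr)\Bigr|&\leq\delta\max_i\langle v_i\rangle_i\qquad\text{if $\cE_iv_i=0$ for every $i$}\,,\label{eq:A}\\
|\Lambda(f)|&\leq\tfrac12\delta\max_i\langle f\rangle_i\,.\label{eq:B}
\end{align}

The number of non-zero marks has mean $U$. The following lemma handles configurations in which it is much smaller, and requires no smoothness of the test function.

\begin{lemma}\label{lem:rare}
Let $U\geq100$. If $f:\Omega\to[0,1]$ vanishes on $\{N>2U/3\}$, then $|\Lambda(f)|\leq8\delta/U$.
\end{lemma}

\begin{proof}
Let $s=s(\omega)=\sum_{i:\ell_i\neq0}u_i$, so that $0\leq s\leq N$. For bounded $F$ define
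$$
KF=\sum_{i=1}^n\II(\ell_i\neq0)\,\cE_i\bigl[F\,\II(\ell_i=0)\bigr]\,.
$$
On $\{N=0\}$ this is zero. At a configuration with $N=k\geq1$, it is a combination of values of $F$ on $\{N=k-1\}$, with non-negative weights summing to $k-s$. With $m=\lceil U\rceil-1<U$, we may therefore define $F\geq0$ recursively in $N$ by
$$
F=\frac{f+KF}{U-s}\quad\text{on }\{N\leq m\}\,,\qquad F=0\quad\text{on }\{N>m\}\,.
$$
Let $F_k$ be the supremum of $F$ on $\{N=k\}$. We claim that $F_k\leq1/(U-k)$ for $k\leq m$. This is clear for $k=0$. If it holds for $k-1$, then on $\{N=k\}$
$$
F\leq\frac{1}{U-s}\left(1+\frac{k-s}{U-k}\right)=\frac1{U-k}\,,
$$
which proves the claim. For $2U/3<k\leq m$, the function $f$ vanishes on $\{N=k\}$ and $(k-s)/(U-s)\leq k/U$, so $F_k\leq(k/U)F_{k-1}$. Consequently $0\leq F\leq3/U$ everywhere.

The interval $(2U/3,U)$ contains $b\geq U/3-1$ integers $k$. The sum of $U-k$ over these is at least $b(b-1)/2\geq U^2/18-U/2$. Since $k/U\leq e^{-(U-k)/U}$,
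\begin{equation}\label{eq:Fm}
F_m\leq\frac3U\prod_{2U/3<k<U}\frac kU\leq\frac3U\,e^{1/2-U/18}\,.
\end{equation}

Now set
$$
v_i=u_i\,\II(\ell_i=0)F-\II(\ell_i\neq0)\,\cE_i\bigl[F\,\II(\ell_i=0)\bigr]\,.
$$
By \eqref{eq:balance}, $\cE_iv_i=0$. Moreover $\sum_iv_i=(U-s)F-KF$, and so
$$
f=\sum_iv_i+R\,,\qquad\text{where }R=\II(N=m+1)\,KF\,.
$$
The function $v_i$ lies in $[0,3/U]$ when $\ell_i=0$, and in $[-3/U,0]$ otherwise. A $j$-step with $j\neq i$ therefore changes it by at most $3/U$, so $\langle v_i\rangle_i\leq6/U$. By \eqref{eq:Fm} and $U\geq100$,
$$
0\leq R\leq(U+1)F_m\leq5e^{-U/18}\leq2/U\,,
$$
so $\langle R\rangle_i\leq4/U$. The result follows from \eqref{eq:A} and \eqref{eq:B}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}\label{sec:proof}

Let $S$ be the shift $Sh(y)=h(y+1)$, so that $\Delta=S-1$. For $\ell\in\{-1,0,1\}$ and $0\leq t\leq1/2$, define the commuting averaging operators
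$$
T_\ell(t)=(1-t)+tS^\ell\,.
$$
They describe turning over a coin with probability $t$. Integrating in $t$ will solve a binomial Stein equation, as in the generator approach of Barbour \cite{b88}.

\begin{lemma}\label{lem:bin}
Let $a,b\geq0$ be integers with $M=a+b\geq2$, and let $Q(t)=T_1(t)^aT_{-1}(t)^b$. For any $h:\ZZ\to[0,1]$,
\begin{align}
\|Q(t)\Delta^2h\|&\leq\frac{1}{(M-1)t(1-t)}\qquad(0<t\leq1/2)\,,\label{eq:bin1}\\
\left\|\int_0^{1/2}(1-2t)\,Q(t)\Delta^2h\,dt\right\|&\leq\frac2{M+2}\,.\label{eq:bin2}
\end{align}
\end{lemma}

These are reformulations of known binomial estimates, and we prove them in Appendix \ref{sec:appendix}. The cancellation expressed by \eqref{eq:bin2} is what avoids a factor $\log U$.

Fix $h:\ZZ\to[0,1]$. Since $\|\Delta^2h\|\leq2$, inequality \eqref{eq:cov2} gives $|\ep h(Y)-\ep h(Y^\perp)|\leq\delta$. We may therefore assume that $U\geq100$. Regarding $h(y)$ as a function on $\Omega$, we must bound $\Lambda(h(y))=\ep h(Y)-\ep h(Y^\perp)$.

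\medskip\noindent\emph{Step 1: a decomposition of $h$.} For a set of indices $I$, let $Q_I(t)=\prod_{k\notin I}T_{\ell_k}(t)$. Differentiating $Q_\emptyset(t)h(y)$ in $t$ and integrating over $[0,1/2]$ gives $h(y)=H+\sum_iw_i$, where
$$
H=Q_\emptyset(1/2)h(y)\,,\qquad w_i=-\int_0^{1/2}(S^{\ell_i}-1)\,Q_{\{i\}}(t)h(y)\,dt\,.
$$
Put $G_i=\int_0^{1/2}Q_{\{i\}}(t)\Delta h\,dt$. This function on $\ZZ$ is determined by the marks other than $\ell_i$, and
\begin{equation}\label{eq:w}
w_i=-\II(\ell_i=1)\,G_i(y)+\II(\ell_i=-1)\,G_i(y-1)\,.
\end{equation}
In particular, $|w_i|\leq1/2$. Also $0\leq H\leq1$.

Let $\chi(k)=\min\{1,(3k/U-1)_+\}$. This vanishes for $k\leq U/3$, equals 1 for $k\geq2U/3$, and has Lipschitz constant $3/U$. We write
\begin{equation}\label{eq:decomp}
h(y)=(1-\chi(N))\,h(y)+\sum_i\chi(N)w_i+\chi(N)H\,.
\end{equation}
With the other coordinates fixed, the choices $(x_i,\ell_i)=(k,1)$ and $(k+1,-1)$ give the same value of $N$. By \eqref{eq:w} they give opposite values of $w_i$, and by \eqref{eq:balance} they have equal $\pi_i$-probability. Hence $\cE_i[\chi(N)w_i]=0$.

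\medskip\noindent\emph{Step 2: the effect of a step.} Fix $i\neq j$ and four configurations $\omega,\omega^i,\omega^j,\omega^{ij}$ as in the definition of $\langle\cdot\rangle_i$. Let $M$ be the number of non-zero marks outside $\{i,j\}$. If $M+2\leq U/3$, then $\chi(N)$ vanishes at all four configurations. In estimating the last two terms of \eqref{eq:decomp}, we may therefore assume that
\begin{equation}\label{eq:M}
M-1>U/3-3\geq0.3\,U\,.
\end{equation}
A step that changes a mark from $\ell$ to $\ell'$ also increases $y$ by one, so it replaces the factor $T_\ell(t)$ by $ST_{\ell'}(t)$. The difference is
\begin{equation}\label{eq:step}
ST_{\ell'}(t)-T_\ell(t)=(1-t)\Delta+t(S^{1+\ell'}-S^\ell)=\{(1-2t)+tA\}\Delta\,.
\end{equation}
Here $A=0$ if $(\ell,\ell')=(1,-1)$, and otherwise $A=1+\sum_{k=\ell}^{\ell'}S^k$, an empty sum being zero. In every case $A$ is a sum of at most four shifts, and does not depend on $t$.

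\medskip\noindent\emph{Step 3: the terms $\chi(N)w_i$.} By \eqref{eq:w} and \eqref{eq:step}, the $j$-step, whether made from $\omega$ or from $\omega^i$, changes $w_i$ by at most
$$
\left\|\int_0^{1/2}\{(1-2t)+tA\}\,Q_{\{i,j\}}(t)\Delta^2h\,dt\right\|
\leq\frac2{M+2}+\frac4{M-1}\int_0^{1/2}\frac{dt}{1-t}\leq\frac{2+4\log2}{M-1}\,,
$$
using Lemma \ref{lem:bin}. By \eqref{eq:M} this is at most $16/U$. The step changes $\chi(N)$ by at most $3/U$, and $|w_i|\leq1/2$, so it changes $\chi(N)w_i$ by at most $17.5/U$. Thus $\langle\chi(N)w_i\rangle_i\leq35/U$.

\medskip\noindent\emph{Step 4: the term $\chi(N)H$.} Apply \eqref{eq:step} with $t=1/2$ to both steps, and call the resulting operators $A$ and $A'$. The mixed difference of $H$ over the four configurations is
$$
\tfrac14AA'\,Q_{\{i,j\}}(1/2)\Delta^2h(y)\,.
$$
By \eqref{eq:bin1} and \eqref{eq:M}, its absolute value is at most $16/(M-1)\leq54/U$. At each of the four configurations $|N-(M+1)|\leq1$, so $\chi(N)H$ differs from $\chi(M+1)H$ by at most $3/U$. Thus $\langle\chi(N)H\rangle_i\leq66/U$.

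\medskip
Finally, we apply Lemma \ref{lem:rare}, \eqref{eq:A} and \eqref{eq:B} respectively to the three terms of \eqref{eq:decomp}. This gives
$$
|\ep h(Y)-\ep h(Y^\perp)|\leq(8+35+33)\frac{\delta}{U}\leq\frac{100\,\delta}{U}\,.
$$
Taking the supremum over indicator functions $h$ completes the proof.\qed

\section{Applications}\label{sec:app}

\subsection{Simple random sampling}

Let $c_1,\ldots,c_r$ be integers, with $r\geq2$. Let $s^2$ and $u$ be the values of $\Var(C)$ and $u(C)$ for a single uniform draw $C$ from this list. Let $Y$ be the total of $n\leq r$ draws without replacement, so that $Y^\perp$ is the total of $n$ draws with replacement.

\begin{proposition}
If $u>0$, then
$$
\dist\leq\frac{100\,s^2}{u}\cdot\frac{n-1}{r-1}\,.
$$
\end{proposition}

\begin{proof}
The draws are negatively associated \cite{jp}, and any two have covariance $-s^2/(r-1)$. Apply Theorem \ref{thm:main}(ii) with $D=n(n-1)s^2/(r-1)$ and $U=nu$.
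\end{proof}

For a population of zeros and ones we have $s^2\leq u$, and we recover, up to the constant, Ehm's bound \cite{ehm} for binomial approximation of the hypergeometric law. If the population has $d$ distinct values, comparison of the whole samples gives bounds of order $dn/r$ \cite{df} and, for $n\leq r/2$, of order $\sqrt d\,n/r$ \cite{stam}. The bound for the total does not involve $d$, which can be of order $r^{1/3}$ while $s^2/u$ stays bounded. To see this, take one copy of each of $2,\ldots,\lfloor r^{1/3}\rfloor$, and divide the rest of the population as evenly as possible between 0 and 1.

\subsection{Common risk factors}

Let $\Theta$ be an associated random vector, such as a single real variable or a list of independent ones. Let $V_1,\ldots,V_n$ be real random variables, independent of each other and of $\Theta$. Consider losses $X_i=\phi_i(\Theta,V_i)$, where each $\phi_i$ is integer-valued and non-decreasing. The factors may affect both the occurrence and the size of each loss.

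\begin{proposition}
If the $X_i$ have finite variances and $U>0$, then
$$
\dist\leq\frac{100}{U}\Var\bigl(\ep[Y\,|\,\Theta]\bigr)\,.
$$
\end{proposition}

\begin{proof}
The $X_i$ are associated, and conditionally independent given $\Theta$. Hence
$$
D=\sum_{i\neq j}\Cov\bigl(\ep[X_i\,|\,\Theta],\ep[X_j\,|\,\Theta]\bigr)\leq\Var\bigl(\ep[Y\,|\,\Theta]\bigr)\,,
$$
and Theorem \ref{thm:main}(ii) applies.
\end{proof}

If each loss is non-negative with a non-increasing mass function on $\{0,1,\ldots\}$, then $U$ is the expected number of non-zero losses.

\section{Blocks and identically distributed summands}\label{sec:iid}

A variable supported on $\{0,3,5\}$ has $u=0$, although sums of independent copies of it may be smooth. To include such marginals, we allow the overlaps to be computed over blocks. The resulting factor still depends only on the marginal laws.

\begin{theorem}\label{thm:blocks}
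Let $X_1,\ldots,X_n$ be associated or negatively associated integer-valued variables with finite variances. For a partition $I_1,\ldots,I_m$ of $\{1,\ldots,n\}$, let $Y_r^\perp=\sum_{i\in I_r}X_i^\perp$ and $U'=\sum_{r=1}^mu(Y_r^\perp)$. If $U'>0$, then
$$
\dist\leq\frac{105}{U'}\,D\,.
$$
\end{theorem}

\begin{proof}
The distance is at most $\min\{1,D\}$, so we may assume that $U'>105$ and $D<U'/105$. Put $Y_r=\sum_{i\in I_r}X_i$, and
$$
D_0=\Bigl|\Var(Y)-\sum_r\Var(Y_r)\Bigr|\,,\qquad D_r=|\Var(Y_r)-\Var(Y_r^\perp)|\,.
$$
The covariances of distinct summands all have the same sign, so $D=D_0+\cdots+D_m$. By Theorem \ref{thm:main}(ii), $d_{TV}(\law(Y_r),\law(Y_r^\perp))\leq D_r$, whence $u(Y_r)\geq u(Y_r^\perp)-2D_r$. Therefore
\begin{equation}\label{eq:blocks}
\sum_r\min\{u(Y_r),u(Y_r^\perp)\}\geq U'-2D\geq0.98\,U'\,.
\end{equation}
Let $\widehat Y_1,\ldots,\widehat Y_m$ be copies of $Y_1,\ldots,Y_m$, independent of each other and of $X^\perp$. Applying Theorem \ref{thm:main}(ii) to the block sums shows that the distance between $Y$ and $\sum_r\widehat Y_r$ is at most $103D_0/U'$.

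Now replace the $\widehat Y_r$ by the $Y_r^\perp$ one at a time. At the $r$th replacement, let $Z$ be the sum of the other $m-1$ terms. These are independent, and by \eqref{eq:blocks} their overlaps sum to at least $0.98U'-1\geq0.97U'$. Mark them as in Section \ref{sec:marks}, and let $N$ count the non-zero marks. By \eqref{eq:balance}, the conditional law of $Z$ given $N$ is a mixture of translates of $\Bin(N,1/2)$. Let $h:\ZZ\to[0,1]$. Using \eqref{eq:bin1} with $t=1/2$ when $N\geq3$, and $\|\Delta^2h\|\leq2$ otherwise, we obtain for every $y$
$$
|\ep\Delta^2h(y+Z)|\leq\ep\frac8{N+1}=8\int_0^1\ep z^N\,dz\leq8\int_0^1e^{-(1-z)\ep N}\,dz\leq\frac{8}{0.97\,U'}\,.
$$
Apply \eqref{eq:cov2} to the block $I_r$, whose value of $\delta$ is at most $D_r$, with $f(x)=\ep h(\sum_{i\in I_r}x_i+Z)$. It shows that the $r$th replacement costs at most $5D_r/U'$ in total variation. Summing these bounds proves the theorem.
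\end{proof}

\begin{corollary}\label{cor:iid}
Let $\pi$ be a law on $\ZZ$ with variance $s^2\in(0,\infty)$. Let $X_1,\ldots,X_n$ each have law $\pi$, and put
$$
\varepsilon=\left|\frac{\Var(Y)}{ns^2}-1\right|\,.
$$
\begin{enumerate}
\item[(i)] If the $X_i$ are associated or negatively associated, then $\dist\leq C_\pi\varepsilon$, where $C_\pi$ depends only on $\pi$.
\item[(ii)] Along any sequence of negatively associated vectors with common marginal $\pi$, we have $\dist\to0$ if and only if $\varepsilon\to0$.
\item[(iii)] If the $X_i$ are negatively associated, $\pi$ has finite support and $\varepsilon>0$, then $\dist\geq c_\pi\varepsilon/\log(e/\varepsilon)$, where $c_\pi>0$ depends only on $\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
An increasing affine change of scale affects neither the distance nor $\varepsilon$. We may therefore assume that the differences of support points of $\pi$ have greatest common divisor 1. Then 1 is a sum of $b$ such differences, for some $b$ depending only on $\pi$. The sum of $b$ independent variables with law $\pi$ thus charges two consecutive integers, and has overlap $u>0$.

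For $n\geq b$, use $\lfloor n/b\rfloor$ blocks of size $b$ and one further block for any remaining indices. Then $U'\geq nu/(2b)$. Since $D=ns^2\varepsilon$, Theorem \ref{thm:blocks} gives (i) with $C_\pi=210bs^2/u$. For $n<b$, the bound $D\leq bs^2\varepsilon$ suffices.

For the lower bounds we truncate the second moment. Let $W$ and $W^\perp$ be $Y$ and $Y^\perp$, centred and divided by $s\sqrt n$. Under negative association $\varepsilon=\ep(W^\perp)^2-\ep W^2\in[0,1]$. Testing against $w\mapsto\min\{w^2,\tau\}$ gives, for every $\tau>0$,
\begin{equation}\label{eq:lower}
\varepsilon\leq\tau\,\dist+\ep\bigl((W^\perp)^2-\tau\bigr)_+\,.
\end{equation}
As $n\to\infty$, the variables $(W^\perp)^2$ converge in law to the square of a standard normal variable. They all have mean 1, so they are uniformly integrable. The last term in \eqref{eq:lower} therefore tends to zero as $\tau\to\infty$, uniformly in $n$. Together with (i), this proves (ii).

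If $\pi$ has finite support, Hoeffding's inequality gives $\pr((W^\perp)^2>t)\leq2e^{-at}$ for some $a>0$ depending only on $\pi$. The last term in \eqref{eq:lower} is then at most $\varepsilon/2$ when $\tau=C'_\pi\log(e/\varepsilon)$ with $C'_\pi$ large enough. This proves (iii).
\end{proof}

\begin{remark}
Example \ref{eg:unif} shows that $C_\pi$ must depend on $\pi$. For the uniform law on $\{0,\ldots,2m-1\}$, that example and Theorem \ref{thm:main}(ii) place the best constant between $2s^2$ and $200s^2$.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:bin}}\label{sec:appendix}

A sum of independent Bernoulli variables with variance $v>0$ is unimodal, and its point probabilities are at most $1/(2\sqrt v)$; see \cite{bj}, or \cite{bcv} for the best constant. A product $Q_r$ of $r\geq1$ factors $T_{\pm1}(t)$ averages over a translate of such a sum, with $v=rt(1-t)$. A unimodal law and its unit translate are at total variation distance equal to the largest point probability. Hence
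$$
\|Q_r\Delta g\|\leq\frac{\sup g-\inf g}{2\sqrt{rt(1-t)}}\,.
$$
Split $Q(t)$ into products of $r_1=\lfloor M/2\rfloor$ and $r_2=\lceil M/2\rceil$ factors, and apply this inequality twice. We obtain $\|Q(t)\Delta^2h\|\leq\{2\sqrt{r_1r_2}\,t(1-t)\}^{-1}$. Since $2\sqrt{r_1r_2}\geq M-1$, this gives \eqref{eq:bin1}.

For \eqref{eq:bin2}, put $m=M+2$, fix $z\in\ZZ$, and write $\phi(w)=h(z+w)$. Let $B\sim\Bin(m,1/2)$, and define
$$
g(w)=\int_0^{1/2}T_1(t)^{m-w}\,T_{-1}(t)^{w-1}\Delta h(z+w-1)\,dt\,,\qquad1\leq w\leq m\,,
$$
with $g(0)=g(m+1)=0$. Integrating the derivative of $T_1(t)^{m-w}T_{-1}(t)^wh(z+w)$ gives the binomial Stein equation
\begin{equation}\label{eq:stein}
(m-w)g(w+1)-wg(w)=\ep\phi(B)-\phi(w)\,,\qquad0\leq w\leq m\,.
\end{equation}
Since $ST_{-1}(t)-T_1(t)=(1-2t)\Delta$,
$$
\Delta g(b+1)=\int_0^{1/2}(1-2t)\,Q(t)\Delta^2h(z+b)\,dt\,.
$$
It therefore suffices to show that $|\Delta g(w)|\leq2/m$ for $1\leq w\leq m-1$. This follows from Ehm's bound \cite{ehm}; we include the short sign argument, as used for birth--death processes by Brown and Xia \cite{brx}.

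Let $\beta(k)=\pr(B=k)$, so that $(m-k)\beta(k)=(k+1)\beta(k+1)$. Multiplying \eqref{eq:stein} by $\beta$ and summing gives
$$
g(w+1)=\frac{\Cov(\phi(B),\II(B>w))}{(m-w)\beta(w)}\,,\qquad g(w)=\frac{\Cov(\phi(B),\II(B\geq w))}{w\beta(w)}\,.
$$
Thus $\Delta g(w)=\sum_{k=0}^m\gamma_k\phi(k)$, where $\sum_k\gamma_k=0$ and
\begin{align*}
\gamma_k&=\frac{\beta(k)}{\beta(w)}\left\{\frac{\pr(B\leq w)}{m-w}-\frac{\pr(B<w)}{w}\right\}&&(k>w)\,,\\
\gamma_k&=\frac{\beta(k)}{\beta(w)}\left\{\frac{\pr(B\geq w)}{w}-\frac{\pr(B>w)}{m-w}\right\}&&(k<w)\,.
\end{align*}
The first expression in braces is non-negative, because
$$
w\,\pr(B\leq w)\geq\sum_{k\leq w}k\beta(k)=\sum_{k<w}(m-k)\beta(k)\geq(m-w)\,\pr(B<w)\,.
$$
The second is non-negative by the symmetry of $B$. Only $\gamma_w$ can therefore be negative. As $0\leq\phi\leq1$, the same two inequalities give
$$
|\Delta g(w)|\leq-\gamma_w=\frac{\pr(B>w)}{m-w}+\frac{\pr(B<w)}{w}\leq\min\left\{\frac1{m-w},\frac1w\right\}\leq\frac2m\,.
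$$
This completes the proof.\qed

\end{document}
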